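# Seriality Survives Partial Credit: A PCP Theorem for P with Two Operands and Polylogarithmic Words

Claude

*Autonomous unpublished manuscript*

## Abstract

The Serial Scaling Hypothesis rests on the difficulty of evaluating a long chain of dependent steps in parallel. Its authors note that approximation may remove this difficulty. We study a lenient form of approximation. A solver writes down a value for every step of a program, and earns credit for each step that follows from the solver's own earlier values. Under this rule, cellular automata and fixed-step simulations are no longer serial. We prove that general programs still are. There is a constant ε > 0 such that making a 1 − ε fraction of the steps valid is P-hard under deterministic parallel reductions. This holds when each step has at most two operands and the words have polylogarithmic length. The invalid steps may lie anywhere, and may include whole layers. The result is worst-case, and the case of one-bit words remains open.

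## 1 Introduction

Liu, Preechakul, Kuwaranancharoen and Bai (2025) argue that reasoning, simulation and decision making need serial computation. Their model problem is the Circuit Value Problem (CVP). Their theorem on reinforcement learning uses the depth-of-1 (DO1) environment, where one wrongly chosen gate forfeits the whole reward. Among the limitations of their argument, they list the possibility that a serial problem has a useful parallel approximation.

Picture a long calculation marked by a generous examiner. A slip costs one mark, and later lines earn full credit if they follow from what the student wrote. A team of students can exploit this. They cut the calculation into pages, invent a starting value for each page, and fill in all pages at once. Almost every line earns its mark, although nobody has done the calculation.

We construct calculations on which every strategy of this kind fails.

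> **Main result.** Every circuit of size n can be rewritten, in parallel, as a polynomially long program with two operands per step and words of (log n)^{O(1)} bits. From any answer sheet that loses at most a fixed fraction ε of the marks, the value of every gate of the circuit can be recovered in parallel.

**Relevance to machine learning.** Step-by-step grading of a chain of thought checks local consistency, and so does checking consecutive video frames against a physical law. Whether such a score can detect a lack of serial computation depends on the dependency graph.

**Contributions.** We (i) prove the result above, (ii) derive a decision problem with partial credit in which parallel policies lose a constant amount of reward unless TC = P, and (iii) show that the result fails for layered computations, and that with two operands a constant fraction of the marks is always available in parallel.

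## 2 Approximation from the Serial Perspective

### 2.1 Programs and transcripts

Following Liu et al., a *parallel algorithm* is a logspace-uniform circuit family of polynomial size and polylogarithmic depth. The corresponding class is TC, also called NC.

**Definition 2.1.** A *program* with word length w is a sequence of steps. Each step v has some earlier steps as *operands*, and a *rule* f_v. The rule is a Boolean circuit that maps the operands' words to a w-bit word. A *transcript* assigns a word y_v to every step. Step v is *valid* if y_v equals f_v applied to the transcript's words for the operands of v.

Exactly one transcript is valid everywhere, and serial evaluation finds it in polynomial time.

### 2.2 What can be done in parallel?

**Proposition 2.2.** Suppose that the rules have polylogarithmic depth.

(a) If the steps are given in layers, each reading only the preceding layer, then for every constant k a parallel algorithm makes a 1 − 1/k fraction of them valid.

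(b) If every step has at most two operands, a parallel algorithm makes at least 1/8 of them valid.

*Proof.* (a) Choose the residue class of layers modulo k that has the fewest steps, and fill it with zeros. Evaluate the remaining stretches simultaneously.

(b) Mark steps using 3-wise independent fair bits. Let A be the set of marked steps with no marked operand. Write zeros outside A, then evaluate A. The expected density of A is at least 1/8, and all of the polynomially many seeds can be tried at once. ∎

Part (a) covers cellular automata and fixed-step integrators for many-body systems. So P-completeness of the exact problem does not by itself survive partial credit.

### 2.3 Related Works

The DO1 theorem builds on Kirousis and Spirakis (1988). It concerns approximating a number defined by the exact evaluation of a circuit. Here the evaluation itself may be wrong.

The PCP theorem (Arora and Safra, 1998; Arora et al., 1998) concerns general constraints, whereas our constraints must be acyclic definitions. The PCP-for-PPAD conjecture of Babichenko, Papadimitriou and Rubinstein (2016), for which OpenAI (2026) has announced a proof, also permits a constant fraction of failed gates. It allows cycles and polynomial-time reductions, so its statement gives no hardness within P.

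Adversarial fault tolerance is closer to our setting (Gál and Szegedy, 1995; Anshu et al., 2026). There the adversary has a budget in each layer. Anshu, Breuckmann and Nguyen (2023) point out that a 1/D fraction of all gates is enough to destroy a layer of a depth-D circuit. Our tolerated fraction does not depend on depth.

Mahmoody, Moran and Vadhan (2013) use depth-robust graphs to show that mostly consistent labelings require sequential work, in the random oracle model. We borrow this use of depth robustness and need no oracle. Maintaining a locally checkable proof during a computation is the idea behind the incremental PCPs of Naor, Paneth and Rothblum (2019). Other borrowed tools are credited where they appear.

## 3 Partial credit does not remove seriality

**Theorem 3.1.** There are a constant ε > 0 and deterministic parallel algorithms Compile and Extract with the following properties.

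1. Given a CVP instance with n gates, Compile outputs a program with n^{O(1)} steps. Each step has at most two operands. The word length and the size of each rule are (log n)^{O(1)}.
2. Given the instance and any transcript with at most an ε fraction of invalid steps, Extract outputs the value of every gate.

The proof is in Appendix B. It has three parts.

- **Records.** We cut the computation into stages. Each stage is represented by a polynomial that can be checked and advanced locally.
- **Repair.** A step reads too few words to decode a polynomial. Gathering them takes many rounds, and the adversary can erase any one round. We gather along all short paths of a depth-robust graph, list decode, and then halve the list repeatedly by spot checks.
- **Selection.** Following all paths also multiplies the number of records, so most must be discarded. Different steps may disagree about which is the latest correct one. Approximate agreement and dyadic rounding ensure that almost all steps retain a common later stage.

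**Corollary 3.2.** Consider the one-step environment whose state is a program as in Theorem 3.1, whose action is a transcript, and whose reward is the fraction of valid steps. The reward is computable in parallel, and the optimal value is always 1. If TC ≠ P, no deterministic parallel policy earns at least 1 − ε in every state.

*Proof.* Running such a policy between Compile and Extract would solve CVP in parallel. ∎

**Interpretation.** The barrier in the DO1 theorem does not depend on all-or-nothing rewards. Under the same assumption, the corollary also covers any deterministic generator that runs a uniform TC backbone for polylogarithmically many rounds, whatever its training objective. By Proposition 2.2(b), the constant 1 − ε cannot be lowered to 1/8.

## A Limitations

The constant ε is tiny and the polynomial overhead is large. The programs are artificial, and we prove nothing about average-case instances. The word length is polylogarithmic. Expanding the rules into one-bit gates preserves only an inverse-polylogarithmic tolerance, and we do not know whether a constant is possible there.

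## B Proof of Theorem 3.1

### B.1 Definitions and quoted results

Assume that n is large. The circuit is topologically ordered, and each gate is a constant or a NAND. Put

$$b=\lceil\log_2 n\rceil,\quad m=\lceil\log_b n\rceil,\quad M=3m,\quad d=2Mb.$$

Let F be a prime field of order p ∈ [b³⁰, 2b³⁰]. Then |F^M| = n^{O(1)}.

A *map* is a polynomial map of total degree at most d with values in F^r, where r = O(b²) is fixed in B.3. Thus d, r ≤ p^{0.1}. Distinct maps agree on at most a d/p fraction of their domain. *Small* means of size p^{O(1)} = (log n)^{O(1)}.

Until B.7, a step may have any constant number of operands. Words are divided into fields of fixed capacity. A malformed field is read as empty, or as the symbol ⊥.

**Expanders.** For every constant λ > 0 there is a degree B such that, on any number of vertices, a B-regular multigraph with normalized second singular value at most λ can be built in logspace. We use three standard properties.

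- **(E1)** If a set has density s, then at most a λ²s/σ² fraction of the vertices have a proportion of neighbors in the set that differs from s by σ or more.
- **(E2)** The fraction of directed edges from a set of density s to a set of density s′ is at least ss′ − λ√(ss′).
- **(E3)** On K vertices, a random walk of length u from a fixed vertex ends at any given vertex with probability at most 1/K + λ^u.

Each use of an expander has its own sufficiently small constant λ.

**Low-degree test** (Rubinfeld and Sudan, 1996). Let p > 2Md be prime and let g: F^M → F. Suppose that

$$\sum_{t=0}^{d+1}(-1)^t\binom{d+1}{t}g(y+tu)=0 \tag{1}$$

fails for at most a fraction ζ ≤ 1/(2(d+2)²) of the pairs (y,u). Then g differs from some polynomial of degree at most d on at most a 2ζ fraction of points. Such polynomials always satisfy (1).

**List recovery** (Guruswami and Sudan, 1999). Given N pairs over a field of order K, all univariate polynomials of degree at most k passing through more than √(kN) of them can be listed in deterministic time poly(N,K).

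### B.2 A depth-robust graph

Graphs with the following property are due to Schnitger (1983). We include a proof because we need to build them in parallel.

**Lemma B.1.** Let c = 1/200. There is a constant Δ such that, for every h, a parallel algorithm builds a directed acyclic graph on poly(h) vertices with in-degree at most Δ, in which deleting at most a c fraction of the vertices leaves a path on h vertices.

*Proof.* Use Δ-regular expanders with λ = 1/400. Give each time u ∈ {0,…,2^k − 1} a set of k in-ports and a set of k out-ports. Join its in-ports to its out-ports by an expander. For each dyadic interval of length 2^j, 1 ≤ j ≤ k, use an expander to join the j-th out-ports of its left half to the j-th in-ports of its right half. Call these last edges *long*.

After the deletion, the depth of a port is the number of vertices on a longest path ending there. Let h′ be the largest depth. Let D(u) ∈ {0,…,h′} be least such that fewer than k/200 surviving in-ports of u have depth above D(u). By minimality and (E2), fewer than k/200 surviving out-ports of u have depth at most D(u).

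Call these ports, and the deleted ones, exceptional. The function D strictly increases along every long edge with no exceptional end. It therefore fails to increase on at most a 4(c + 1/200) = 0.04 fraction of long edges.

Suppose that the distributions of D on the two halves of an interval are within total variation 1/4. Let μ be a median of D on the interval. Then D ≥ μ on at least 3/8 of the left half, and D ≤ μ on at least 3/8 of the right half. By (E2), D fails to increase on at least 1/8 of this interval's long edges.

Hence, for a uniform j and a uniform interval of length 2^j, the total variation exceeds 1/4 with probability at least 1/2. In that case, Pinsker's inequality shows that D carries at least 1/32 nats of information about the choice of half. The chain rule over the digits of a uniform u gives

$$\ln(h'+1)\ge H(D(u))\ge k/64.$$

Take k = ⌈64 ln(h+1)⌉. ∎

### B.3 Records

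Write z ∈ F^M as (z_A,z_B,z_G), in three blocks of length m. Let S(z) be the span of the five vectors

$$z,\quad (1,0,\dots,0),\quad (0,z_1,\dots,z_{M-1}),\quad (0,0,z_A),\quad (0,0,z_B). \tag{2}$$

Identify the gates with the lexicographically first n points of H^m, where H = {0,…,b−1}. Set

$$L=M+1,\quad \tau=2nL,\quad \Lambda=\lceil\log_2(\tau+1)\rceil,\quad i^+=\min(i+1,\tau).$$

The *truncations* of i are the numbers 2^e⌊i/2^e⌋ for 0 ≤ e ≤ Λ.

**Lemma B.2.** There are maps R_0,…,R_τ on F^M, called *records*, with the following properties.

(a) R_0 = 0. The first Λ coordinates of R_i are the binary digits of its *stage* i. A fixed coordinate of R_τ(0,0,g) is the value of gate g.

(b) From the restriction of R_i to S(z), one can compute R_j(z) for every truncation j of i⁺.

(c) There is a test on restrictions to S(z) that every record passes at every z. A map that is not a record passes at no more than a 3d/p fraction of z.

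For each z, the computations in (b) and (c) have small circuits that do not depend on i.

*Proof.* An *extension* is an interpolant of individual degree less than b. Define three extensions:

- E extends the indicator of the triples (a,a′,g) where g is the NAND of a and a′, with one triple for each such gate.
- C extends the indicator of the triples (0,0,g) where g is a NAND or the constant 1.
- μ_j extends the indicator of the first j gates.

Let Γ_j be the following sequence of L operations on a function U: F^M → F. The first replaces U by

$$\mu_j(z_G)\,\big[C(z)-E(z)\,U(0,0,z_A)\,U(0,0,z_B)\big].$$

Each of the other M replaces U by

$$\sum_{a\in H}\chi_a(z_M)\,U(a,z_1,\dots,z_{M-1}).$$

Here χ_a = 1 in the first 2m of them, and χ_a is the Lagrange basis polynomial of a in the last m. As in the usual sum-check arithmetization, this sums out z_A and z_B and interpolates in z_G.

Let P_j(z) be the extension, in z_G, of the first j gate values followed by zeros. Then Γ_j P_{j−1} = P_j. Induction over the gates shows that P_j is the only fixed point of Γ_j.

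Start with U_0 = 0 and apply Γ_1,Γ_1,Γ_2,Γ_2,…,Γ_n,Γ_n, one operation at a time. This gives U_0,…,U_τ, all of individual degree less than 2b. For j = ⌊i/(2L)⌋, put a = max(0,(2j−1)L) and

$$Q_i=(U_a,\dots,U_i),$$

padded with zeros to length 3L. This tuple is the only solution of the following identities:

- Consecutive entries are related by the appropriate operation, and the padding is zero.
- If j = 0, the first entry is zero. If j ≥ 1, the entries with indices a and a + L are equal.

Indeed, in the second case the first entry is a fixed point of Γ_j.

Let R_i consist of the digits of i and the Λ + 1 tuples Q_j, where j runs through the truncations of i. This fixes r and gives (a).

Each operation at z reads only S(z), so Q_{i+1}(z) is computable from Q_i on S(z). Every truncation of i + 1 is either i + 1 or a truncation of i. A truncation of a truncation is a truncation. This gives (b).

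The test checks that the first Λ coordinates at z are bits encoding some i ≤ τ, and then checks the identities at z. If one of those coordinates is not a constant bit, the test passes with probability at most 2d/p. Otherwise i is fixed. If i ≤ τ, a map other than R_i violates some identity of degree at most 3d. This gives (c).

Finally, E(z) and C(z) can be hard-wired. The value μ_j(z_G) has a small circuit with input j, since a lexicographic prefix is a disjoint union of O(mb) subcubes. ∎

### B.4 Decoding with boundedly many operands

Let X = F^{16} and K = |X|. The next lemma describes a program fragment whose inputs are rows a(·,t): X → F^r ∪ {⊥}, for t ∈ [T].

Fix q*, which is either a map on X or ⊥. A row is *sound* if every map other than q* agrees with it on at most 0.75 of X. It is *complete* if, in addition, q* is a map that agrees with it on at least 0.85 of X.

**Lemma B.3.** For every constant η > 0 there are a constant ε₁ > 0 and a fragment with the following properties. It has a small number T of input rows, KT middle steps and KT output steps. Its words and rules are small, and each step has O(1) operands. For every q*, if at most an ε₁ fraction of its steps are invalid, then:

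(a) If all but an ε₁ fraction of rows are sound, all but an η fraction of outputs are q* or ⊥.

(b) If all but an ε₁ fraction of rows are complete, all but an η fraction of outputs are q*.

*Proof.* Put a B-regular expander on X with λ ≤ (2Δ)^{−200}. Set

$$u=\lceil\log K/\log(1/\lambda)\rceil,\qquad u'=\lceil\log_2p\rceil.$$

Then 4(2Δ)^u ≤ p^{0.1}, and (ΔB)^u is small. Index the rows by the graph of Lemma B.1 for paths on u + u′ + 1 vertices.

The middle step (x,t) reads a(x,t) and a(x′,t) for the neighbors x′ of x. It also reads the middle steps (x′,t′), where x′ is a neighbor of x and t′ is a parent of t. Its word has two groups of fields.

**Gathering fields.** The multiset W_0 contains the pair (x,a(x,t)). For 1 ≤ j ≤ u, W_j is the multiset union of the fields W_{j−1} that the step reads. Its capacity is (ΔB)^j.

Keep the pairs that occur at least (B/2)^u/(2K) times in W_u. There are at most 2K(2Δ)^u ≤ p^{0.1}K of them. Let 𝓛_0 be the list of maps that pass through at least p^{−0.1}K kept pairs.

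By inclusion–exclusion, any J such maps satisfy

$$Jp^{-0.1}-J^2d/(2p)\le p^{0.1}.$$

This fails at J = ⌈2p^{0.2}⌉, so |𝓛_0| ≤ p.

The list has a small circuit. Identify X with the field of order K. Linear forms have univariate degree at most K/p, so each coordinate of a map has degree at most dK/p (the device of Pellikaan and Wu, 2004). List recovery therefore applies to each coordinate. Combine the coordinates one at a time, discarding tuples with too little agreement. The bound on J holds at every intermediate step.

**Filtering fields.** For 0 ≤ j ≤ u′, the field 𝓛_j has capacity k_j = 2^{u′−j}. For j ≥ 1, the step *imports* a map q if both of the following hold:

- In some parent row, at least half of the neighbors of x hold q in 𝓛_{j−1}.
- We have q(x′) = a(x′,t) for at least 0.8 of the neighbors x′ of x.

The field 𝓛_j is the set of imports, or is empty if that set exceeds its capacity.

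**Few false maps are imported.** Fix a sound row, any one of its parents, and q ≠ q*. Let s(q) be the fraction of the parent row that holds q in 𝓛_{j−1}. If s(q) ≤ 1/4, then by (E1) the first condition holds at no more than a 16λ²s(q) fraction of x. Otherwise the second condition holds at no more than a 400λ² ≤ 1600λ²s(q) fraction.

Whatever the parent row contains, Σ_q s(q) ≤ 2k_j. So the average number of false imports is at most βk_j, where β = 3200Δλ². Thus all but a β fraction of x import at most k_j − 1 false maps. At these x the field does not overflow. For j = u′, they import no false map at all.

It follows that at most a β + 3ε₁ fraction of middle steps hold a false map in 𝓛_{u′}. Choose λ and ε₁ to make this at most c/12.

**The true map gets through.** Assume the hypothesis of (b). Call a row *good* if it is complete and at most 0.01 of its middle steps are invalid. Consider a path t_0,…,t_{u+u′} of good rows.

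Let A_0 be the set of x where step (x,t_0) is valid and a(x,t_0) = q*(x). Let A_j be the set of x where step (x,t_j) is valid and at least half the neighbors lie in A_{j−1}. Such surviving sets in expanders go back to Upfal (1992). The density of A_0 is at least 0.84. By (E1), each later A_j has density at least 0.98.

Fix x ∈ A_u. At least (B/2)^u walks through A_0,…,A_u end at x, and each delivers a correct pair. By (E3), at most 2B^u/K of them start at any one point. Starting points that contribute fewer than (B/2)^u/(2K) walks account for less than half of the total. Therefore at least K/2^{u+2} ≥ p^{−0.1}K correct pairs are kept, and q* ∈ 𝓛_0.

Suppose that 0.9 of row t_{u+j−1} holds q* in 𝓛_{j−1}. By (E1), all but an O(λ²) fraction of the next row imports it. Overflow costs at most β, and invalid steps cost at most 0.01. So 0.9 of that row holds q* in 𝓛_j. By induction, this holds for 𝓛_{u′} in the last row.

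For small ε₁, at most a c/2 fraction of rows are not good. Deleting them and all endpoints of good paths of this length leaves no such path. By Lemma B.1, the endpoints have density at least c/2. Hence at least c/3 of all middle steps hold q* in 𝓛_{u′}.

**Outputs.** Join the output steps to the middle steps by another expander. Each outputs the first map held in 𝓛_{u′} by at least c/6 of its neighbors, or ⊥ if there is none. The two density bounds and (E1) give an error fraction of O(λ²/c²) + 2ε₁, which we make at most η. ∎

### B.5 Checking and repairing a table

Let ω = (z,z′,v_1,…,v_6) range over Ω = (F^M)^8. Let φ_ω: X → F^M be the linear map whose columns are the five vectors (2) for z, the five for z′, and v_1,…,v_6. Its image contains S(z) and S(z′).

For any A: (F^M)³ → [0,1],

$$\mathbb E_\omega\Big(\mathbb E_{x_1,x_2,x_3}A(\varphi_\omega x_1,\varphi_\omega x_2,\varphi_\omega x_3)-\mathbb EA\Big)^2\le 2/p. \tag{3}$$

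To see this, expand the square using six uniform points of X. With probability at least 1 − 2/p, their projections to the last six coordinates are linearly independent. Their images are then independent and uniform.

**Lemma B.4.** For every f: F^M → F^r ∪ {⊥} there is a map G such that, for all but an O(p^{−1/3}) fraction of ω, no map other than G∘φ_ω agrees with f∘φ_ω on at least 0.7 of X.

*Proof.* We decode along lines through a fixed point, as in Sudan, Trevisan and Vadhan (2001). At most one univariate map agrees with t ↦ f(a + t(y−a)) on at least 0.6 of F. Let g_a(y) be its value at t = 1, or zero if there is none.

Let A_1(a,y,u) indicate that g_a violates (1) at (y,u). Let A_2(a,y,u) indicate that g_a(y) = f(y). By (3), all but a 4p^{−1/3} fraction of ω estimate both means to within p^{−1/3}. If no such ω has a map with agreement 0.7, we are done. Otherwise fix one, with its map q.

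The points on a random parametrized line in X are pairwise independent. By Chebyshev's inequality, g_{φx_1}(φx_2) = q(x_2) except with probability 25/p. Hence

$$\mathbb EA_1\le 25(d+2)/p+p^{-1/3}\le 2p^{-1/3},\qquad \mathbb EA_2\ge0.69.$$

By Markov's inequality, some a has A_1-mean at most 200p^{−1/3} and A_2-mean at least 0.68. Apply the low-degree test to each coordinate of g_a. This gives a map G that agrees with f on at least 0.68 − 400rp^{−1/3} ≥ 0.65 of F^M.

By (3), G∘φ_ω has agreement at least 0.6 for all but an O(1/p) fraction of ω. Any map with agreement 0.7 then coincides with it on at least 0.3 of X, and so equals it. ∎

Let 𝒫 = Ω × X × [T] be the set of *positions*. A *layer* has one step for each position. A position is a *copy* of the point z in its ω. A *table* is a function Y: 𝒫 → F^r ∪ {⊥}. It *carries stage i* if it equals R_i(z) at 0.99 or more of the positions.

**Lemma B.5.** There are a constant ε₂ > 0 and a three-layer fragment, Repair, with O(1) operands per step and small words and rules, that has the following property. Suppose that it reads a table Y and that at most an ε₂ fraction of each layer is invalid.

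(a) For some i, at least 0.999 of its outputs are either R_i∘φ_ω or ⊥.

(b) If Y carries stage i, at least 0.999 of its outputs are R_i∘φ_ω.

*Proof.* Put an expander on the copies of each point. If the last six coordinates of x are not all zero, then φ_ω(x) is uniform. So the positions with such x can be matched injectively to copies of φ_ω(x).

In the first layer, each matched position reads Y at the neighbors of its match. It writes the value held by at least 0.6 of them, or ⊥ if there is none. For each ω, the other two layers apply Lemma B.3, with η = 10^{−4}, to these values. The output rule also runs the record test at z′, and replaces a failing map by ⊥.

Let f(y) be the strict majority value among the copies of y, or ⊥ if there is none. Call a position *misread* in any of these cases, where y = φ_ω(x):

- It is unmatched.
- It holds neither f(y) nor ⊥.
- It does not hold f(y), although at least 3/4 of the copies of y do.

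Apply (E1) to each value and sum over values. The misread fraction is at most 200λ² + ε₂ + p^{−6}. Choose λ and ε₂ small enough. Then, for all but a 10^{−4} fraction of ω, at most an ε₁ fraction of decoder steps are invalid, and at most an ε₁ fraction of rows have more than 1% misreads.

In a row with at most 1% misreads, a map with agreement above 0.75 has agreement at least 0.7 with f∘φ_ω. By Lemma B.4, for all but o(1) of the ω, these rows are sound for q* = G∘φ_ω. If G is a record, Lemma B.3(a) gives (a). If not, the test rejects G∘φ_ω for all but a 3d/p fraction of ω, and (a) again follows.

If Y carries i, then at least 0.96 of the points y have 3/4 of their copies equal to R_i(y). By (3), for all but O(1/p) of the ω, at least 0.95 of X maps to such points. Every row with at most 1% misreads then agrees with R_i∘φ_ω on at least 0.94 of X, and is therefore complete. Lemma B.3(b) gives (b). ∎

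Since z is the first column of φ_ω, evaluating each output at (1,0,…,0) turns the output of Repair into a table again.

### B.6 Agreeing on the next stage

We use the approximate agreement method of Dolev et al. (1986), run on an expander for many items at once.

**Lemma B.6.** Suppose that each position holds at most ℓ items, and let s(a) be the fraction of positions that hold item a. Let N ≥ 2log₂ℓ + 40. There is a fragment of N + 1 layers, each reading O(1) positions of the preceding one, with the following property.

If at most 10^{−4} of each layer is invalid, there are weights w(a) ∈ [0,1] such that:

- w(a) = 0 if s(a) < 0.992, and w(a) = 1 if s(a) ≥ 0.998;
- at least 0.999 of the final positions hold a vector within ℓ₁-distance 0.01 of w.

Each vector has at most 2ℓ·4^N nonzero entries, of O(N) bits each.

*Proof.* Put an expander on all of 𝒫. In layer 0, the vote for an item is 1 if at least 0.995 of the neighbors hold it, and 0 otherwise. In later layers, it is the average of the ⌈B/4⌉-th smallest and the ⌈B/4⌉-th largest neighboring vote. Support sizes grow by a factor of at most 4, so layer j needs capacity 2ℓ·4^j.

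Call a step *bad* if it is invalid or if at least 0.1 of its operands in the fragment are bad. By (E1) and induction, the bad density is at most 2·10^{−4} in every layer. The bad set does not depend on the item.

For an item and an interval I, call a step *stray* if it is not bad and its vote lies outside I. Suppose that the stray density in a layer is at most 0.01. Two facts hold for the next layer.

1. *With the same I, the stray density at least halves.* A step that is not bad and has fewer than 0.1 stray operands has both quartiles in I. Apply (E1).
2. *With some interval half as long, the stray density is at most 0.01.* Write I = [α,α′]. A median μ of the current layer lies in I. By (E1), all but O(λ²) of the next steps have μ between their quartiles. Together with fact 1, this puts their votes in [(α+μ)/2, (μ+α′)/2], apart from the stated exceptions.

If s(a) < 0.992, take I = {0}. The initial stray density is at most s(a)/100 by (E1). By fact 1, the final stray densities of these items sum to at most ℓ2^{−N}.

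At most 2ℓ items remain. If s(a) ≥ 0.998, take I = {1} and use fact 1 throughout. Otherwise start from [0,1], use fact 2 for half of the layers, and use fact 1 for the rest. Each of these items ends with interval length and stray density at most 2^{−19}/ℓ. Choose w(a) in its final interval and take a union bound. ∎

Put h = ⌈log₂Λ⌉ and ℓ = ΛΔ^h + 1. Since log ℓ = O(h), there is a constant c₀ such that N = c₀h − 1 meets the hypothesis of Lemma B.6. Both ℓ and 4^N are small.

An *epoch* reads ℓ tables and writes Λ tables. It consists of h consecutive *blocks*, each with a constant number of layers.

- **Carrying.** Each block applies Repair separately to each of the ℓ tables, in separate fields of the same steps. It passes the resulting tables to the next block.
- **Voting.** After the first Repair, a position holds the item (k,i) if its value in table k has stage digits i. Lemma B.6 runs on these items, using c₀ layers in each block.
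- **Selection.** The last block has one more layer. Each position finds the largest i⁺ among its items (k,i) with vote at least 1/2. Call it j, taking j = 0 if there is none. For 0 ≤ e < Λ, the position sets

$$\rho_e=2^{e+1}\lfloor j/2^{e+1}\rfloor+2^e.$$

  Each item (k,i) for which ρ_e is a truncation of i⁺ proposes a value for R_{ρ_e}(z). The proposal is computed by Lemma B.2(b) from the last Repair of table k. Output table e receives the proposal with the largest total vote, or ⊥ if there is none.

**Lemma B.7.** Let ε₃ = min(ε₂,10^{−4}). Suppose that at most an ε₃ fraction of each layer of an epoch is invalid, and that some input table carries stage s. Then some output table carries a stage at least s⁺. The other input tables may be arbitrary.

*Proof.* Let w be the weights from Lemma B.6. By Lemma B.5(b), some item with stage s has weight 1.

Suppose that w(k,i) > 0. After the first Repair, at least 0.992 of table k has digits i. By Lemma B.5(a), this table carries stage i. By repeated use of part (b), the last Repair of table k returns R_i∘φ_ω at 0.999 or more of the positions.

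Let J ≥ s be the largest stage of an item with weight at least 1/4. Every position whose votes are within 0.01 of w has j ∈ [s⁺,J⁺]. Let ρ be the integer in this interval that is divisible by the highest power of two, say 2^e.

The interval contains no multiple of 2^{e+1}. Consequently ρ_e = ρ for every j in the interval, and ρ is a truncation of J⁺. So these positions all aim at the same stage in table e, even when their values of j differ.

Let W be the total weight of the items (k,i) for which ρ is a truncation of i⁺. Then W ≥ 1/4. Each such item of positive weight computes R_ρ(z) wrongly at no more than 0.001 of the positions. By Markov's inequality, the wrong proposals have total weight at most W/4, except at a 0.004 fraction of positions.

Since 3W/4 − 0.01 > W/4 + 0.01, the correct proposal wins at all remaining positions with accurate votes. The total error fraction is at most 0.004 + 0.001 + ε₃ < 0.01. Thus table e carries ρ ≥ s⁺. ∎

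### B.7 Main theorem

**Compile.** Take the graph of Lemma B.1 for paths on τh + 1 vertices. Give every vertex the layers of one block, including a selection layer.

We run an epoch along every path v_0,…,v_h, with block j placed at v_j. The computation at v_j depends only on the prefix v_0,…,v_j. A vertex ends at most hΔ^h such prefixes, and its words have separate fields for each.

The *pool* of a vertex consists of the output tables of all epochs that end there, together with the constant table R_0, which is built into the rules. It has at most ℓ tables, and we pad it with empty ones. The epoch on v_0,…,v_h reads the pool of v_0.

All fields use the same wiring within a vertex. Between a vertex and each of its at most Δ parents, only a constant number of wirings occur. Each step therefore has O(1) operands. Since Δ^h is small, so are the words and rules. The number of steps is polynomial in n.

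The compiler builds the expanders, finds the matchings of B.5 by counting, and evaluates E and C at every point. These tasks are parallel. Each rule is a polylogarithmic-time computation with hard-wired constants, so its circuit can also be written in parallel.

**The final record appears.** Let each vertex have c₁ layers, and suppose that at most a cε₃/c₁ fraction of all steps are invalid. Then at most a c fraction of vertices have a layer whose invalid fraction exceeds ε₃. By Lemma B.1, some path on τh + 1 vertices avoids them.

The pool of its first vertex contains R_0. A valid step is valid in every field, so Lemma B.7 applies to the τ successive epochs along this path. The last pool therefore contains a table that carries stage τ.

**Extract.** Process every table in every pool in parallel.

1. At each point of F^M, take the majority of its copies.
2. For each gate g and each direction u ∈ F^M, apply Reed–Solomon unique decoding to the values at (0,0,g) + tu, t ≠ 0. Evaluate the result at t = 0, and take the plurality over u.
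3. Read off a candidate value for every gate, and check all gate equations.

Consider a table that carries τ. Step 1 agrees with R_τ on at least 0.98 of F^M. For each g, at least 0.9 of the directions then have an error rate of at most 0.2, so step 2 returns R_τ(0,0,g). Each line is small, so it can be decoded sequentially in polylogarithmic time.

Only the true gate values pass step 3. Extract outputs a candidate that passes.

**Two operands.** Let the constant k bound the number of operands. Replace each step by k steps that concatenate its operands one at a time, with the last of them applying the original rule. If all k are valid, so is the original step in the induced transcript. The theorem follows with ε = cε₃/(c₁k). ∎
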